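# Learning Gaussian Classes from Wrong Samples When the Confusion Matrix Is Singular

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m$ Gaussian classes in $N$ dimensions, with unknown means and covariances, whose labels have passed through an unknown confusion matrix. Suppose that at most $s-1$ singular values of this matrix lie below $\sigma$, and that the second-moment matrices of the classes have eigenvalues in $[1/\kappa,\kappa]$. A guard-zone algorithm is given which learns the joint law of features and labels, to total variation error $\delta$, in time $(Nm\ln\kappa/\sigma\delta)^{O(s^5\log^8m)}$. Neither separation nor a lower bound on the priors is needed. If the priors are at least $\pi_0$ and the classes can be distinguished with error at most $c\pi_0^3$, the true parameters and the confusion matrix are recovered with the same exponent, $1/\pi_0$ entering the base. The case $s=m$ covers unlabeled data: such a mixture is learned properly in time $(Nm\ln\kappa/\delta)^{\mathrm{poly}(m)}$, and its parameters are recovered in such time if the weights and pairwise distances are at least $\delta$.

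## 1. INTRODUCTION

Pal and Pal [1] showed that, when training samples are mislabeled, recursive estimates converge to convex combinations of the true class parameters. As a remedy they studied guard zones, which exclude samples far from the current estimate [2]. They noted that the true values can be restored by inverting a matrix of mislabeling coefficients, and left the estimation of that matrix open.

Later work gives conditions under which mutually contaminated classes can be identified [3], and algorithms that exploit several mixtures of the same components [4]. The present work concerns the cost of learning when the confusion matrix is unknown and may have no inverse. This happens whenever the labeler treats some classes alike.

In the extreme case the labels say nothing, and one must learn a mixture of $m$ Gaussians. The known algorithms for its parameters, or for a proper estimate of its density, take polynomial time for fixed $m$, but their cost is doubly exponential in $m$ or worse [5–7]; see the discussion in [8, 9]. Improper density estimation is possible in time $N^{\mathrm{poly}(m/\delta)}$ for well-conditioned components [8]. A recent paper achieves $N^{\mathrm{poly}(m)\log(1/\delta)}$ for weights at least $1/\mathrm{poly}(m)$ [10]. Statistical query algorithms need cost $N^{\Omega(m)}$ [11].

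It is established here that the exponent is polynomial in $\log m$ and in the number $s$ of classes that the labels leave entangled. The cost is therefore quasi-polynomial whenever $s$ is polylogarithmic. Taking $s=m$ makes proper learning and parameter learning of Gaussian mixtures singly exponential in $m$, which, to our knowledge, was not known. Our bounds involve the logarithm of a condition number, which several of the earlier bounds do not.

The proof has three parts.

1. A polynomial in one random projection of the features removes the unwanted classes. Liu and Moitra [12] isolate components with differential operators of exponential order. Our polynomial has degree polynomial in $s$, and its coefficients remain controlled however closely the classes crowd together.
2. We list all Gaussians whose moments lie near a given low-dimensional space. For a known common covariance this is the covering theorem of Diakonikolas and Kane [13].
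3. Guard zones magnify thin classes. Random projection and successive magnification are ideas of [5].

## 2. THE GUARD-ZONE ALGORITHM

Consider $m\ge2$ classes and a feature vector $X\in\mathbb R^N$. Put $d=N+1$ and $\bar x=(1,x')'$. We assume:

(A1) Class $j$ has prior $\pi_j$ and a Gaussian law $P_j$ with density $p_j$.

(A2) The matrices $M_j=E_{P_j}\bar X\bar X'$ satisfy $\kappa^{-1}I\preceq M_j\preceq\kappa I$ for a known $\kappa\ge3$.

Each sample carries a given label $\hat w\in\{1,\dots,m\}$. The mislabeling is described by known numbers $s\le m$ and $\sigma\le1$, defined in Section 3. For $\pi_0,\delta\in(0,1)$ put
$$Z=\frac{C_0Nm\ln\kappa}{\sigma\pi_0\delta},\quad \rho=Z^{-14},\quad r=\lceil C_1\ln^2m\rceil,\quad n=11sr,\quad D=4n^2 .$$
Here $C_1$, and then $C_0$, are large absolute constants. The letters $C,c$ denote positive absolute constants. The integers $n_1$ and $J$ are fixed in Section 4.

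The algorithm keeps a pool of positive definite matrices, initially $\{I/\kappa\}$, and performs $\lceil3\ln\kappa\rceil+1$ rounds.

*Step 1.* For each $B$ in the pool put $y=Z^{-19}B^{1/2}\bar x$ and draw $u\sim N(0,\rho^2I_d)$. For $k\le m$ and $0\le l\le D$, average over $n_1$ fresh samples the following polynomial in $t\in\mathbb R^d$:
$$\mathbf 1\{\hat w=k\}\;e^{-|y|^2/2}\,(u\cdot y)^l\sum_{i\le r}\frac{(t\cdot y)^i}{i!}. \tag{1}$$
The factor $e^{-|y|^2/2}$ is a guard zone with a soft boundary. Let $U_B$ be the span of these averages.

*Step 2.* Apply Lemma 4 below to $U_B$. From each matrix $\hat M$ that it lists, form
$$S=Z^{38}B^{-1/2}(\hat M+2\rho^3I)B^{-1/2}.$$
Let $\mathcal S$ be the set of all positive definite $S$ so obtained.

*Step 3.* Draw $Z^{2J}$ groups of $J$ fresh samples. For each group, take those $S\in\mathcal S$ whose zone $\{x:\bar x'S^{-1}\bar x\le2d\}$ contains the whole group. If there are any, find a convex combination $B$ of their inverses with $\operatorname{tr}(B^{-1}S^{-1})\le2d$ for each of them. These matrices $B$ form the new pool.

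The combination of largest determinant satisfies the last condition with $d$ in place of $2d$, and the stated one is computable in polynomial time [14].

In the last round Step 3 is omitted. Each $S\in\mathcal S$, split into blocks of sizes $1$ and $N$, gives an output Gaussian with
$$\hat\mu=S_{10}/S_{00},\qquad \hat\Sigma=S_{11}/S_{00}-\hat\mu\hat\mu'.\tag{2}$$

Time counts operations on real numbers, with exponentials, random draws and singular value decompositions as primitives. Convex programs are solved only to the accuracies stated.

## 3. MODELING MISLABELED TRAINING SAMPLES

As in [1, 2], let $w$ be the true class and $\alpha_{kj}=P(\hat w=k\mid w=j)$. The matrix $\alpha$ is unknown. We assume:

(A3) Samples are independent and identically distributed, and $\hat w$ is independent of $X$ given $w$.

(A4) For each $j$ there is a vector $\gamma$ with $\max_k|\gamma_k|\le1/\sigma$ such that $v=\alpha'\gamma$ is nonnegative, has at most $s$ nonzero entries, and has $v_j\ge1$.

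The algorithm does not know $\gamma$. Unlabeled data satisfy (A4) with $s=m$ and $\sigma=1$: give every sample the label 1. The general case is covered as follows.

**LEMMA 1.** *If at most $s-1$ singular values of $\alpha$ are below $\sigma_0\le1$, then (A4) holds with $\sigma=\sigma_0/3m$.*

*Proof.* Let $\mathcal V$ be spanned by the right singular vectors with singular values at least $\sigma_0$. Consider the polytope of vectors $v=\mathbf 1+x\ge0$ with $x\in\mathcal V$ and $\sum x_i=0$. It has dimension at least $m-s$ and contains $\mathbf 1$. A vertex maximizing $v_j$ therefore has $v_j\ge1$ and at least $m-s$ zero entries. Finally, $\alpha'\mathbf 1=\mathbf 1$, and $x=\alpha'\gamma$ for some $\gamma$ with $|\gamma|\le|x|/\sigma_0\le2m/\sigma_0$. ■

Assumption (A4) is weaker than the hypothesis of Lemma 1. It also holds if the labeler sees only groups of at most $s$ classes, and then confuses the groups through a matrix whose least singular value is at least $\sigma$.

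## 4. PERFORMANCE OF THE LEARNING ALGORITHM

Write TV for total variation distance. We use three known results.

(R1) [15] If $Q$ is a nonzero polynomial of degree at most two in a Gaussian vector, then $P(|Q|\le\varepsilon)\le C(\varepsilon/\|Q\|_2)^{1/2}$.

(R2) [16] The nuclear norm satisfies $\|E-G\|_*\ge\sum_i|s_i(E)-s_i(G)|$, where $s_i$ denotes the $i$th largest singular value.

(R3) Let $P=N(0,I)$ and $P'=N(\mu,\Sigma)$. The quantities $|\mu|+\|\Sigma-I\|_F$, $\mathrm{TV}(P,P')$, $\|dP'/dP-1\|_{L^2(P)}$ and the standard deviation of $\ln(dP'/dP)$ under $P$ agree up to absolute factors once any of them is below a small absolute constant. For TV see [17]; the others have closed forms.

Let $\mathcal P_r$ be the real polynomials of degree at most $r$ in $t\in\mathbb R^d$. Declare the monomials orthogonal, with $\|t^\beta\|^2=\beta!$. This norm is rotation invariant, and $\partial_a$ is adjoint to multiplication by $t_a$. Put $A=\sqrt{r+1}$, and write $[G]_r$ for the Taylor polynomial of degree $r$ of $G$.

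A Gaussian vector $Y$, possibly degenerate, with mean $\nu$ and covariance $\Omega$ has generating function $G(t)=\exp(\nu\cdot t+t'\Omega t/2)$. If $E|Y|^2\le\rho^2\le1/16$, then $E|Y|^i\le i^{i/2}\rho^i$. Since $\|(t\cdot y)^i/i!\|=|y|^i/\sqrt{i!}$, the homogeneous parts $G^{(i)}$ of $G$ satisfy
$$\|G^{(i)}\|\le(2\rho)^i,\qquad 1\le\|[G]_r\|\le2.\tag{3}$$

The next three lemmas hold for general values of their parameters and are proved in Appendices A–C. In all of them $D=4n^2$ and $\Theta=(2n)^{30n^2}$.

**LEMMA 2.** *Let $V$ be spanned by at most $n$ functions $z^e\exp(az+\beta z^2/2)$, with $0\le e\le n$, $a$ and $\beta$ real, and $\max(|a|,|\beta|)\ge\Theta$. There is a real linear combination $\Lambda f$ of $f(0),\dots,f^{(D)}(0)$ such that*

*(i) $\Lambda f=0$ for $f\in V$;*

*(ii) $\Lambda h=h(0)$ for polynomials $h$ of degree at most $n$;*

*(iii) $|\Lambda f|\le\Theta\max_{|z|\le1}|f|$ for real entire $f$.*

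No separation among the exponents is assumed. This uniformity is what keeps our bounds singly exponential.

**LEMMA 3.** *Let $r,s\ge1$, $n=11sr$, $\rho\le1/(12Ad)$ and $K\ge\max(\Theta^2,1/\rho)$. Let $Y_1,\dots,Y_s$ be Gaussian vectors in $\mathbb R^d$ with parameters $(\nu_i,\Omega_i)$ and generating functions $G_i$, and suppose $E|Y_1|^2\le\rho^2$. With probability at least $1-Cs\rho$ over $u\sim N(0,\rho^2I)$, we have $|u|\le1$ and there is a polynomial $\phi$ of degree at most $D$, with coefficients at most $K^{4sD}$ in modulus, such that each $i$ is one of the following:*

- ***far:*** $[\phi(\partial_u)G_i]_r=0$;
- ***near:*** $\|[\phi(\partial_u)G_i-G_1]_r\|\le10/K$, *and* $|\nu_i-\nu_1|,\ \|\Omega_i-\Omega_1\|\le K^{-2}$.

*The index $1$ is near.*

**LEMMA 4.** *Let $m',d\ge2$, $T=\lfloor12A\ln m'\rfloor+1$, $T'=\lfloor4\ln m'\rfloor+1$ and $q=21TT'$. Suppose $r\ge10T$ and $\rho\le1/(12Ad)$. Given $U\subset\mathcal P_r$ of dimension at most $m'$, one can list $\rho^{-O(T^2T'^2)}$ symmetric matrices, in time $\rho^{-O(r+T^2T'^2)}$, with the following property. For every Gaussian $Y$ with $E|Y|^2\le\rho^2$ and $\operatorname{dist}([G]_r,U)\le\rho^q$, some listed matrix is within $\rho^3$ of $EYY'$ in operator norm.*

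We can now state the theorems.

**THEOREM 1.** *Under (A1)–(A4), the algorithm uses $Z^{O(s^5\log^8m)}$ samples and time, and outputs $Z^{O(\log^6m)}$ Gaussians. With probability at least $1-\delta$, every class with $\pi_j\ge\pi_0$ is within $\delta$ in TV of one of them.*

*Proof.* Use Lemma 4 with $m'=m(D+1)$. Since $m'\le485m^3r^2$, a large $C_1$ gives $r\ge10T$. Also $T=O(\log^2m)$ and $T'=O(\log m)$. Thus Step 2 lists at most $L=Z^{O(\log^6m)}$ matrices for each $B$. Choose
$$J=O(\log^6m)\ \text{ with }\ Z^J\ge2L,\qquad K=\Theta^2\rho^{-q},\qquad n_1=\lceil K^{8sD+8}\rceil.$$
Then $\ln K=O(s^2r^2\ln Z)$, and the stated costs follow.

Fix $j$ with $\pi_j\ge\pi_0$. Say that $B$ has *width* $W$ if
$$\operatorname{tr}(BM_j)\le Z^{10}\quad\text{and}\quad B^{-1}\preceq WM_j.$$
Initially $I/\kappa$ has width $\kappa^2$. Suppose the pool contains some $B$ of width $W$.

*Steps 1 and 2.* Reweighting the law of $y$ in class $i$ by $e^{-|y|^2/2}$ gives a Gaussian law, with generating function $G_i$, multiplied by a mass $\omega_i>0$. In class $j$ we have $E|y|^2\le\rho^2$, so $\omega_j\ge1-\rho^2/2$. The reweighting cannot increase $E|y|^2$. It changes $Eyy'$ by at most
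$$E\big[(|y|^2+\rho^2)|y|^2\big]\le17\rho^4\le\rho^3 .$$

Take $\gamma$ and $v$ from (A4). Apply Lemma 3 to the classes in the support of $v$, with class $j$ first, and write $\phi(\xi)=\sum\lambda_l\xi^l$. Combine the averages (1) with coefficients $\gamma_k\lambda_l$. By (A3), the resulting element of $U_B$ has expectation
$$\sum_iv_i\pi_i\omega_i\,[\phi(\partial_u)G_i]_r .$$
Divide it by $\sum_{i\text{ near}}v_i\pi_i\omega_i$, which is at least $\pi_0/2$. Its expectation is then within $10/K$ of $[G_j]_r$.

Each term (1) has norm at most $2(D+r)^{(D+r)/2}$. Our element is therefore an average of $n_1$ independent vectors of norm at most $K^{4sD+2}$. By Chebyshev's inequality, except with probability $K^{-2}$,
$$\operatorname{dist}([G_j]_r,U_B)\le11/K\le\rho^q .$$
Lemma 4 now lists an $\hat M$ within $2\rho^3$ of $Z^{-38}B^{1/2}M_jB^{1/2}$. The corresponding $S^*\in\mathcal S$ satisfies
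$$M_j\preceq S^*\preceq M_j+4Z^{-4}B^{-1}\preceq(1+Z^{-3}W)M_j.\tag{4}$$

*Step 3.* By Markov's inequality the zone of $S^*$ has $P_j$-probability at least $1/2$. Call $S$ bad if $\operatorname{tr}(S^{-1}M_j)>Z^{10}$. By (R1), the zone of a bad $S$ has $P_j$-probability at most $Z^{-4}$.

Consider the event that a group comes entirely from class $j$, lies in the zone of $S^*$, and lies in the zone of no bad $S$. Since $|\mathcal S|\le Z^{2J}L$, its probability is at least
$$(\pi_0/2)^J-Z^{2J}L\,Z^{-4J}\ge Z^{-J}/2 .$$
Some group has this property, except with probability $\exp(-Z^J/2)$. Its matrix $B_+$ is a convex combination of inverses of matrices that are not bad, and $B_+^{-1}\preceq2dS^*$. By (4), $B_+$ has width $2d+W/2$.

After $\lceil3\ln\kappa\rceil$ rounds the width is at most $4d+1\le Z$. The last round then gives $M_j\preceq S^*\preceq(1+Z^{-2})M_j$. Formula (2) is affine equivariant, so we may take $M_j=I$, and (R3) gives a TV error at most $C\sqrt N Z^{-2}\le\delta$. Each class and round fails with probability at most $Z^{-2}$, and these probabilities sum to less than $\delta$. ■

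**THEOREM 2.** *Under (A1)–(A4), one can compute, with $(Nm\ln\kappa/\sigma\delta)^{O(s^5\log^8m)}$ samples and time, a law that is within $\delta$ in TV of the law of $(X,\hat w)$ with probability at least $1-\delta$. For each label, the estimate is a finite mixture of Gaussians.*

**THEOREM 3.** *Suppose, in addition to (A1)–(A4), that all $\pi_j\ge\pi_0$ and that there are disjoint sets $R_j$ with $P_j(R_j)\ge1-c\pi_0^3$, where $c$ is a sufficiently small absolute constant. With $Z^{O(s^5\log^8m)}$ samples and time, and with probability at least $1-\delta$, one can estimate every $P_j$ within $\delta$ in TV and every $\pi_j$ and $\alpha_{kj}$ within $\delta$, up to a permutation of the classes.*

**THEOREM 4.** *Suppose (A1) and (A2) hold and the samples are independent and unlabeled. Each of the following can be done with probability at least $1-\delta$.*

*(a) With $(Nm\ln\kappa/\delta)^{O(m^5\log^8m)}$ samples and time, find a mixture of $m$ Gaussians within $\delta$ in TV of $\sum\pi_jP_j$.*

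*(b) If all $\pi_j\ge\delta$ and $\mathrm{TV}(P_i,P_j)\ge\delta$ for $i\ne j$, then with $(Nm\ln\kappa/\delta)^{O(m^{10}\log^8m)}$ samples and time, estimate every $P_j$ and $\pi_j$ within $\delta$, up to a permutation.*

These three theorems are proved in Appendix D.

REMARKS.

1. There is evidence that the exponent must grow with $s$. Give $s$ classes one common label, and give the others their own labels. Then $\alpha$ has exactly $s-1$ zero singular values, and the problem contains an unlabeled mixture of $s$ Gaussians. For $N\ge\mathrm{poly}(s)$, a statistical query algorithm for the latter needs $2^{N^{\Omega(1)}}$ queries or precision $N^{-\Omega(s)}$ [11].

2. We do not claim that the powers of $s$ and $\log m$ are optimal. The algorithm is of theoretical interest and has not been implemented. Mislabeling that depends on the features is excluded by (A3).

## APPENDIX A: PROOF OF LEMMA 2

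If $V=\{0\}$, take $\Lambda f=f(0)$. Otherwise choose a basis $f_1,\dots,f_k$ of $V$, $k\le n$, from the spanning functions. Let $q_j$ be the exponent of $f_j$ and put $\ell_j=q_j'$.

The Wronskian of $f_1,\dots,f_j$ is $W_j=Q_je^{q_1+\dots+q_j}$, where $Q_j$ is a nonzero polynomial of degree at most $2n^2$. Put $W_0=Q_0=1$. The operator
$$\mathcal Lf=e^{-q_1-\dots-q_k}\,\mathrm{Wr}(f_1,\dots,f_k,f)$$
annihilates $V$, has order $k$, and has polynomial coefficients of degree at most $2n^2$. We use its classical factorization [18]:
$$\mathcal L=Q_k(\partial-w_k)\cdots(\partial-w_1),\qquad w_j=\ell_j+\frac{Q_j'}{Q_j}-\frac{Q_{j-1}'}{Q_{j-1}} .$$
It holds because the monic operator with kernel $\mathrm{span}(f_1,\dots,f_{j-1})$ sends $f_j$ to $W_j/W_{j-1}$.

The $Q_j$ and $\ell_j$ have at most $3n^3$ zeros altogether. Put $g=1/(64n^3)$. There is a radius $x\in[1/2,3/4]$ such that the circle $\Gamma=\{|z|=x\}$ is at distance at least $2g$ from all these zeros. On the annulus $\mathcal A=\{||z|-x|\le g\}$,
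$$|w_j-\ell_j|\le4n^2/g,\qquad|\ell_j'/\ell_j|\le1/g,\qquad|\ell_j|\ge g\Theta/2 .$$

For a polynomial $h=h_0$, define $h_j$ by
$$(\partial-w_j)\cdots(\partial-w_1)h=h_j\prod_{i\le j}(-\ell_i).$$
Then
$$h_j-h_{j-1}=\frac1{\ell_j}\Big[(w_j-\ell_j)h_{j-1}-h_{j-1}'-h_{j-1}\sum_{i<j}\frac{\ell_i'}{\ell_i}\Big].$$
Shrink the half-width of the annulus by $g/n$ at each step, and use Cauchy's estimate. On each new annulus, $|h_j-h_{j-1}|$ is at most $12n^2/(g^2\Theta)\le1/(20n)$ times the maximum of $|h_{j-1}|$ on the preceding one. Hence $|h_k-h|\le0.06\max_{\mathcal A}|h|$ on $\Gamma$.

If $\deg h\le D$, then $\max_{\mathcal A}|h|\le(1+2g)^D\max_\Gamma|h|\le e^{1/8}\max_\Gamma|h|$. Since $\mathcal Lh=\tilde Qh_k$ with $\tilde Q=Q_k\prod(-\ell_j)$, we obtain
$$0.9\min_\Gamma|\tilde Q|\,\max_\Gamma|h|\ \le\ \max_\Gamma|\mathcal Lh|\ \le\ 1.1\max_\Gamma|\tilde Q|\,\max_\Gamma|h|.\tag{A.1}$$
Comparing linear factors gives $\max_\Gamma|\tilde Q|\le(2/g)^{3n^2}\min_\Gamma|\tilde Q|$.

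Now let $\deg h\le n$, $f\in V$ and $H=[h-f]_D$. The polynomial $\mathcal Lh=\mathcal L(h-f)$ has degree at most $2n^2+n\le D-n$, and it agrees with $\mathcal LH$ through degree $D-n$. It is thus a partial sum of $\mathcal LH$, so $\max_\Gamma|\mathcal Lh|\le D\max_\Gamma|\mathcal LH|$. Applying (A.1) to $h$ and to $H$ gives
$$|h(0)|\le2D(128n^3)^{3n^2}\max_{|z|\le1}|H| .$$

Therefore $[h-f]_D\mapsto h(0)$ is a well-defined functional with this bound. Extend it to all real polynomials of degree at most $D$ by the Hahn–Banach theorem, and apply it to Taylor polynomials. Properties (i) and (ii) hold by construction. Taking a Taylor polynomial multiplies the maximum modulus by at most $D+1$, which gives (iii). ■

## APPENDIX B: PROOF OF LEMMA 3

Write $g_i(\tau)=G_i(\tau u)=\exp(a_i\tau+\beta_i\tau^2/2)$, and put $\delta_i=\max(|a_i-a_1|,|\beta_i-\beta_1|^{1/2})$. By (R1) and elementary Gaussian estimates, with probability at least $1-Cs\rho$ we have $|u|\le1$ and
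$$\delta_i\ge\rho^2\max\big(|\nu_i-\nu_1|,\ \|\Omega_i-\Omega_1\|^{1/2}\big)\quad\text{for all }i.\tag{B.1}$$

One of the $s$ intervals $(K^{-2l-2},K^{-2l}]$, $1\le l\le s$, contains no $\delta_i$. For this $l$ put $R=K^{2l+1}$. Call $i$ near if $\delta_i\le1/(KR)$. Otherwise $\delta_i>K/R$, and we call $i$ far.

Let $q_i(z)=\ln[g_i(Rz)/g_1(Rz)]$. Apply Lemma 2 to the functions $z^ee^{q_i}$ with $i$ far and $e\le r$. Define $\phi$ by
$$(\phi(\partial)f)(0)=\Lambda\big[z\mapsto f(Rz)/g_1(Rz)\big].$$
To bound its coefficients, take $f=\tau^l/l!$ and apply (iii) to the Taylor polynomial of the bracket. This gives the bound $\Theta R^De^{|a_1|+|\beta_1|/2}\le K^{4sD}$.

Put $b_i=\Omega_iu$. Since $G_i(t+\tau u)=G_i(t)g_i(\tau)e^{\tau b_i\cdot t}$,
$$[\phi(\partial_u)G_i]_r=\Big[G_i(t)\sum_{e\le r}R^e\Lambda(z^ee^{q_i})\frac{(b_i\cdot t)^e}{e!}\Big]_r.\tag{B.2}$$
This vanishes for far $i$.

For near $i$ we have $|q_i|\le2/K$ on the unit disc. Put $I=(2s+1)r+2$ and split $e^{q_i}$ into $\sum_{l<I}q_i^l/l!$ and a remainder, which is at most $2(2/K)^I$. Since $r+2I\le n$, (ii) and (iii) give
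$$\big|R^e\Lambda(z^ee^{q_i})-\mathbf 1\{e=0\}\big|\le K^{(2s+1)r}\cdot2\Theta(2/K)^I\le1/K .$$

By (B.1), $|\nu_i-\nu_1|\le K^{-2}$ and $\|\Omega_i-\Omega_1\|\le K^{-4}$. On $\mathcal P_r$, multiplication by $b\cdot t$ followed by truncation has norm at most $\sqrt r|b|$. Truncated multiplication by $\ln(G_i/G_1)$ therefore has norm at most $\sqrt rK^{-2}+rdK^{-4}/2\le1/K$. By (3), $\|[G_i-G_1]_r\|\le4/K$, and so $\|[G_i]_r\|\le3$.

Finally, $|b_i|\le\rho$. Truncated multiplication by the sum in (B.2) thus differs from the identity by at most $e^{\sqrt r\rho}/K\le2/K$. The total error is at most $10/K$. ■

## APPENDIX C: PROOF OF LEMMA 4

For an affine form $h=h_0+b\cdot t$ put $|h|=|h_0|+A|b|$. For $F\in\mathcal P_r$ we have $\|\partial_bF\|\le\sqrt r|b|\|F\|$ and
$$\|hF\|^2=|b|^2\|F\|^2+\|(h_0+\partial_b)F\|^2 .$$
So $\|hF\|\ge\max(|b|,|h_0|-A|b|)\|F\|$, and
$$|h|\,\|F\|/\chi\le\|hF\|\le|h|\,\|F\|\tag{C.1}$$
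with $\chi=3A$. For constant $h$ this holds with $\chi=1$. Let $\mathcal H$ be the unit ball of either class of forms, with the corresponding $\chi$.

**LEMMA 5.** *Let $\dim U\le m'$, $0<\theta\le1$, $T_\chi=\lfloor4\chi\ln m'\rfloor+1$ and $\eta\le(\theta/12A)^{T_\chi}$. Let sets $\mathcal H_1,\dots,\mathcal H_d\subset\mathcal H$ of size at most $L$ be given. One can list at most $(dL+1)^{T_\chi}$ tuples $(\hat h_a)_{a\le d}$, in time polynomial in this number, $1/\theta$ and $\dim\mathcal P_{r+1}$, with the following property. Suppose that $\psi\in\mathcal P_r$ and $h_1,\dots,h_d\in\mathcal H$ satisfy $1\le\|\psi\|\le2$, and that*
$$\operatorname{dist}(\psi,U),\qquad\|\partial_a\psi-h_a\psi\|,\qquad\operatorname{dist}(h_a,\mathcal H_a)$$
*are all at most $\eta$. Then some listed tuple has $|\hat h_a-h_a|\le6\chi\theta$ for every $a$.*

*Proof.* Build a tree of subspaces with root $U$. A node $V$ has a child for each $a$ and each $h\in\mathcal H_a$. This child is the span of the right singular vectors of $(\partial_a-h)|_V$ with singular values at most $\theta/2$. At each nonzero node of depth less than $T_\chi$, output the tuple in which $\hat h_a$ minimizes $\|(\partial_a-h)|_V\|_*$ over $h\in\mathcal H$, to within $\theta\dim V$.

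Call $a$ *informative* at $V$ if $(\partial_a-h_a)|_V$ has more than $\dim V/4\chi$ singular values exceeding $\theta$. Starting at the root, and for as long as there is an informative $a$, pass to the child given by $a$ and an $h$ with $|h-h_a|\le\eta$. Since $\eta\le\theta/2$, each step multiplies the dimension by at most $1-1/4\chi$.

Suppose $\operatorname{dist}(\psi,V)\le\varepsilon$ with $\varepsilon\ge\eta$. The projection $F$ of $\psi$ on $V$ has $\|(\partial_a-h)F\|\le(A+4)\varepsilon$. So $\psi$ is within $\varepsilon+2(A+4)\varepsilon/\theta\le11A\varepsilon/\theta$ of the child. After $T_\chi$ steps the subspace would be zero while its distance from $\psi$ would be less than 1, which is impossible. The path therefore stops earlier, at a nonzero $V$ with no informative index.

At this node put $k=\dim V$, $E=(\partial_a-h_a)|_V$ and $g=\hat h_a-h_a$. By (C.1), the singular values of multiplication by $g$ lie in $[|g|/\chi,|g|]$. At most $k/4\chi$ singular values of $E$ exceed $\theta$. Hence (R2) gives
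$$\|E-g\|_*\ge\|E\|_*-2k\theta-\frac{k}{4\chi}|g|+\frac{3k}{4\chi}|g| .$$
The left side is at most $\|E\|_*+k\theta$, so $|g|\le6\chi\theta$. ■

We prove Lemma 4 by applying Lemma 5 twice. Put $\psi=[G]_r$, $h_a=\nu_a+(\Omega t)_a$, $\eta=\rho^{5T}$ and $\eta'=\eta^{4T'}$. Note that $|h_a|\le1/2$ and $\rho^q\le\eta'/4$.

*Candidates for one form.* Fix $a$. Write $t^-$ for the variables other than $t_a$, so that $h_a=\nu_a+\Omega_{aa}t_a+b\cdot t^-$.

For $|x|\le\rho$ and $0\le x'\le\rho^2$, define a linear map $\Phi_{x,x'}$ on $\mathcal P_r$ as follows. Multiply by $\exp(-xt_a-x't_a^2/2)$. Keep the monomials whose degree in $t_a$ equals their degree in $t^-$ and is at most $4T'$. Then set $t_a=\eta$. Since $8T'\le r$, this depends only on terms of degree at most $r$.

The last two operations have norm at most 1, and truncated multiplication by $t_a$ has norm at most $\sqrt r$. So $\|\Phi_{x,x'}\|\le2$, and changing $x$ and $x'$ by at most $\varepsilon$ changes $\Phi_{x,x'}$ by at most $3r\varepsilon$.

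At the true values $(\nu_a,\Omega_{aa})$, the multiplication turns $G$ into $e^{t_ab\cdot t^-}G|_{t_a=0}$. The image of $\psi$ is therefore
$$\psi^-=\sum_{i\le4T'}(\eta b\cdot t^-)^i/i! .$$
Let $(x,x')$ run over a grid of mesh $\eta'/12r$. At the point nearest the true values,
$$\operatorname{dist}(\psi^-,\Phi_{x,x'}U)\le2\rho^q+\eta'/2\le\eta'.$$
Also $\|\partial_i\psi^--\eta b_i\psi^-\|\le\eta^{4T'+1}\le\eta'$ for $i\ne a$.

Apply Lemma 5 to $\Phi_{x,x'}U$, with degree $4T'$, constant forms, threshold $\theta=\eta^3$, tolerance $\eta'$, and a grid of mesh $\eta'$ in $[-1,1]$ as each candidate set. Some output determines $b$ to within $6\sqrt d\,\eta^2$. Collect the resulting forms over all $(x,x')$, and discard those of norm greater than 1. We obtain a set $\mathcal H_a$ of size $\rho^{-O(TT'^2)}$ with $\operatorname{dist}(h_a,\mathcal H_a)\le\eta$.

*All the forms together.* Since $\partial_aG=h_aG$,
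$$h_a\psi-\partial_a\psi=\nu_aG^{(r)}+(\Omega t)_a\big(G^{(r-1)}+G^{(r)}\big).$$
By (3), this has norm at most $(2\rho)^{r-1}\le\rho^{r/2}\le\eta$. Apply Lemma 5 to $U$ with affine forms, the sets $\mathcal H_a$, and $\theta=\rho^4$. It lists $\rho^{-O(T^2T'^2)}$ tuples, one of which has
$$|\hat h_a-h_a|\le18A\rho^4\le3\rho^3/2d\quad\text{for all }a.$$
From each tuple read off $\hat\nu$ and $\hat\Omega$, symmetrize $\hat\Omega$, and output $\hat\Omega+\hat\nu\hat\nu'$. As $A\ge3$, the good tuple gives an error at most $\rho^3$. ■

## APPENDIX D: PROOFS OF THEOREMS 2–4

All integrals computed below involve known mixtures, and are found to the required accuracy by sampling.

*Proof of Theorem 2.* Put $\varepsilon=\delta^2/16$. Apply Theorem 1 with accuracy $\varepsilon$ and $\pi_0=\varepsilon/m$, obtaining $L$ Gaussian densities $g_i$. Let $\mathcal F$ be the convex hull of the $mL$ densities $\mathbf 1\{\hat w=k\}g_i(x)$. Some $f^*\in\mathcal F$ is within $2\varepsilon$ in TV of the true law $f$.

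On $C(mL+\ln(2/\delta))/\varepsilon^2$ fresh samples, choose $\hat f\in\mathcal F$ maximizing the average log-likelihood to within $\varepsilon$. This is a concave program. We use a convexity argument as in [19]. Comparing $\hat f$ with $(\hat f+f^*)/2$ and using $\ln x\ge1-1/x$ shows that the sample mean of
$$\varphi=(f^*-\hat f)/(f^*+\hat f)$$
is at most $\varepsilon$.

The level sets of $\varphi$ are half-spaces in the values of the $mL$ generating densities, and $|\varphi|\le1$. The Vapnik–Chervonenkis inequality gives $E_f\varphi\le2\varepsilon$ with probability at least $1-\delta/2$. Thus
$$\mathrm{TV}(f^*,\hat f)^2\le\frac12\int\frac{(f^*-\hat f)^2}{f^*+\hat f}=E_{f^*}\varphi\le6\varepsilon ,$$
and $\mathrm{TV}(f,\hat f)\le2\varepsilon+\sqrt{6\varepsilon}\le\delta$. ■

*Proof of Theorem 3.* Put $\zeta=c\pi_0^3$, $\varepsilon=\zeta\delta$ and $\xi=c_1\pi_0^2$. Here $c_1$ is small and $c$ is small in terms of $c_1$, so that $\zeta+3\varepsilon\le\xi\pi_0/12$. Use Theorems 1 and 2 with $L^1$ accuracy $\varepsilon$. Let $\hat f$ now denote the estimated density of $X$.

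*Screening.* For a listed density $g$, and for $a$ on a grid of mesh $\varepsilon$ in $[\pi_0,1]$, put $E=\{|\hat f-ag|\le\xi ag\}$. Keep $g$ if, for some $a$, an estimate of $\int_Eg$ accurate to $0.1$ exceeds $0.6$.

If $g$ and $a$ approximate $p_j$ and $\pi_j$ within $\varepsilon$, then $\int_{R_j}|\hat f-ag|\le\zeta+3\varepsilon$. So $\int_Eg\ge0.9$, and $g$ is kept.

Conversely, let $g$ be kept, so that $\int_E\hat f\ge\pi_0/3$. The function $f_0=\sum\pi_jp_j\mathbf 1_{R_j}$ is within $\zeta+\varepsilon$ of $\hat f$ in $L^1$. Hence $E'=E\cap\{|\hat f-f_0|\le\xi\hat f\}$ has $\int_{E'}f_0\ge\pi_0/5$, and some $j$ has $P_j(E'\cap R_j)\ge\pi_0/5$. On this set the quadratic $\ln(ag/\pi_jp_j)$ is at most $3\xi$ in modulus. By (R1) and (R3), $g$ is within $Cc_1$ of $p_j$ in TV. The kept densities thus fall into $m$ groups, one per class, which their mutual distances identify.

*Refinement.* Take $g_j$ from group $j$ and $a_j$ from the grid. Put $\Delta_j=a_jg_j-\pi_jp_j$ and $e_j=\|\Delta_j\|_1$. Then $|a_j-\pi_j|\le e_j$, and both $a_j\|g_j-p_j\|_1$ and $\pi_j\|g_j-p_j\|_1$ are at most $2e_j$. By (R3), $\|\Delta_j/p_j\|_{L^2(P_j)}\le Ce_j$. Since $m\le1/\pi_0$, the Cauchy–Schwarz inequality gives
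$$\int_{R_j^c}|\Delta_j|\le C\sqrt\zeta\,e_j\le e_j/8m.$$
Consequently
$$(1-1/4m)\sum e_j\le\Big\|\sum\Delta_j\Big\|_1\le\sum e_j .$$

Replacing the worst pair $(a_j,g_j)$ by an $\varepsilon$-accurate one therefore lowers $\|\hat f-\sum a_jg_j\|_1$ by at least $(3/4m)\sum e_j-4\varepsilon$. Estimate this objective to within $\varepsilon/4$, and change one pair at a time for as long as the estimate falls by $\varepsilon$. The process stops after $O(m/\varepsilon)$ steps, with $\sum e_j\le Cm\varepsilon$.

*The confusion matrix.* For each label $k$, fit $\sum x_jg_j$ in $L^1$, over $x\in[0,1]^m$, to the part of the estimated law carrying that label. The sets $R_j$ give $\|\sum z_jp_j\|_1\ge\frac12\sum|z_j|$ for all real $z_j$. Hence $|x_j-\alpha_{kj}\pi_j|\le Cm\varepsilon/\pi_0$, and $x_j/a_j$ is within $C\varepsilon/\pi_0^3\le\delta$ of $\alpha_{kj}$. ■

*Proof of Theorem 4.* (a) Apply Theorem 1 with $s=m$, $\sigma=1$, accuracy $c\delta$ and $\pi_0=c\delta/m$. Form all mixtures of $m$ listed Gaussians with weights on a grid of mesh $c\delta/m$. There are $Z^{O(m\log^6m)}$ of them, and one is within $Cc\delta$ of the truth. The Scheffé tournament [20] selects a hypothesis within a constant factor of the best, plus $\delta/2$, at a cost polynomial in their number and $1/\delta$.

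(b) Define $Z$ with $\sigma=1$ and $\pi_0=\delta$. Run (a) with accuracy $\varepsilon=Z^{-C_2m^5}$, for a large constant $C_2$, obtaining $\sum\hat\pi_i\hat P_i$. We show that this mixture has the required parameters.

Fix $j$, choose coordinates in which $P_j=N(0,I)$, and put $y=\rho x/\sqrt N$. Reweight all $2m$ Gaussians by $e^{-|y|^2/2}$. Apply Lemma 3 to them in dimension $N$, with class $j$ first, $r=1$ and $K=\Theta^2\rho^{-4}$.

The function $e^{-|y|^2/2}\phi(u\cdot y)$ is bounded by $Z^{O(m^5)}$. Its means under the two mixtures therefore differ by at most $1/K$. Its mean is zero under a far component, and is $\omega(1+O(1/K))$ under a near component whose reweighted mass is $\omega$.

The reweighting is undone by $(\nu,\Omega)\mapsto((I-\Omega)^{-1}\nu,\ (I-\Omega)^{-1}\Omega)$, which is Lipschitz for $|\nu|,\|\Omega\|\le1/2$. By (R3), every near component is within $1/K$ of $P_j$ in TV. In particular its mass $\omega$ is within $1/K$ of that of $P_j$, which is at least $1/2$. Also, no other true class is near. Thus the near estimated components have total weight $\pi_j+O(1/K)$, which is positive.

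These sets of near components are nonempty and disjoint for the $m$ values of $j$. There are only $m$ estimated components, so each set has exactly one member. ■
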